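# How Many Rounds of Boosting Does Label Covering Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reductions that minimize a multilabel covering error by calling, in rounds, a black-box learner for class probabilities. Suppose that there are $k$ labels, that the problems posed in one round have $N$ classes in total, where $2k+1\le N\le 2^k$, and that each is solved with $\ell_1$ error $1/\ln N$. We prove that, in the worst case over coverings, $\Theta(\log k/\log\log N)$ rounds are necessary and sufficient to reach twice the Bayes error, or any larger constant multiple of it, up to a small additive term. A simple boosting algorithm with one weighted binary problem per label attains this bound for polynomial $N$. We also show that exact probabilities do not remove the need for rounds. A deterministic reduction with a fixed number of rounds loses a factor polynomial in $k$ on some distribution, even with $\exp(k^{\Omega(1)})$ exactly solved problems. Both lower bounds hold for the weighted-positive covering with replication factor $k$.

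## 1 Introduction

A label covering lets the user of a multilabel classifier specify how mistakes are counted. The user supplies sets of labels, possibly depending on the correct labeling, and each set that contains a wrongly predicted label costs one unit. Amit, Dekel and Singer [2] introduced this error together with the boosting algorithm AdaBoost.LC. Their premise was that a decomposition into independent problems misses the dependence between labels, whereas repeated reweighting can account for it.

This premise is easy to confirm for the decomposition with one problem per label, which underlies AdaBoost.MH [15] (see [8]). However, one can also learn subsets of labels [17], random projections [9], or arbitrary functions of the labeling, and combine the results with an elaborate decoder. One can even stack several such stages. We ask whether any construction of this kind can replace boosting, and if not, how many rounds are needed.

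Our first result is a tight answer for base learners of inverse-logarithmic error. With $N$ classes per round and error $1/\ln N$, the worst-case number of rounds needed for a constant-factor approximation, up to a small additive term, is $\Theta(\log k/\log\log N)$. Thus quasi-polynomially many arbitrary problems per round save only a constant factor in rounds over one binary problem per label. Below the threshold the failure is nearly complete: a reduction can be forced to do almost as badly as declaring every label relevant, although the Bayes error is an arbitrarily small fraction of that.

Our second result concerns exact base learners and deterministic reductions. In one round, a constant-factor approximation requires $2^{\Omega(\sqrt k)}$ classes. With quasi-polynomially many classes, it requires $(1-o(1))\log_2\log k$ rounds. Both results use the weighted-positive covering from the experiments of [2], with its replication factor set to $k$.

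Earlier lower bounds for multilabel surrogates mostly concern exact consistency [14], and may disappear when approximation is allowed. For example, Zhang [19] shows that the Jaccard measure needs exponential dimension for exact calibration, but only polynomial dimension for any fixed additive error. Our bounds survive approximation and cover adaptive constructions. Lower bounds on parallel boosting [10] exploit a base learner that is barely better than guessing. Ours is accurate enough to solve a binary problem in one call.

Our model is a variant of the statistical query model [11]. The closest work there is by Dagan and Feldman [7], who use moment matching to prove one-round lower bounds for large-margin classification and convex optimization. Our analytic tools are the approximate degree of OR [13], its dual form [4], and Sherstov's pattern matrix method [16]. We combine them into a step that eliminates one round and can be iterated.

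Hiding relevant items among decoys is an idea from round lower bounds for matching and vertex cover [12, 1, 5]. Those bounds restrict locality or communication, whereas a problem in our model may depend arbitrarily on the whole labeling and may be solved exactly. Our boosting algorithm borrows a dichotomy from the distributed vertex cover algorithm of Bar-Yehuda, Censor-Hillel and Schwartzman [3]: in each round a constraint either becomes much easier or spends part of a budget.

Sec. 2 defines the model and states the tight bound. Sec. 3 gives the algorithms, and Sec. 4 proves the lower bounds.

## 2 Problem Setting

We write $[k]=\{1,\dots,k\}$, use $v^l$ for coordinate $l$ of a vector $\mathbf v$, and let $[\![\pi]\!]$ be the indicator of a predicate $\pi$. A labeling $\mathbf y\in\{-1,1\}^k$ is identified with its set $Y$ of relevant labels, and a prediction $\mathbf z$ with the corresponding set $Z$.

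A covering assigns to each $\mathbf y$ a multiset $\mathcal A(\mathbf y)$ of nonempty subsets of $[k]$, called cover-elements, whose union is $[k]$. Let $n=\max_{\mathbf y}|\mathcal A(\mathbf y)|$, and let $\Delta\le k$ be the largest size of a cover-element. The covering error is

$$\mathrm{err}(\mathbf z,\mathbf y)=\sum_{A\in\mathcal A(\mathbf y)}[\![\exists l\in A:\ z^l\ne y^l]\!].$$

Given a distribution on pairs $(\mathbf x,\mathbf y)$, the *risk* of a predictor is its expected covering error. The Bayes risk, $\mathrm{risk}^*$, is the least risk of any predictor.

The *weighted-positive* covering (WP) consists of $k$ copies of $Y$, if $Y$ is nonempty, and a singleton for each irrelevant label. It has $n\le 2k$ and

$$\mathrm{err}(Z,Y)=k\,[\![Y\not\subseteq Z]\!]+|Z\setminus Y|. \tag{1}$$

It asks for a short list that contains all the relevant labels. The trivial prediction $Z=[k]$ has error at most $k$.

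Dependence of the covering on $\mathbf y$ is essential for our exact lower bound. If a fixed set $A$ is predicted correctly by some $\mathbf z$ with conditional probability above $1/2$, then the label-wise majority agrees with $\mathbf z$ on $A$. For a covering that does not depend on $\mathbf y$, this majority therefore has risk at most $2\,\mathrm{risk}^*$.

We now define reductions. A *question* is a randomized map from pairs $(\mathbf x,\mathbf y)$ to a finite set of classes. It induces a conditional class distribution $P(\cdot\mid\mathbf x)$. A base learner of *accuracy* $\tau$ answers each question with probability vectors $\hat P(\cdot\mid\mathbf x)$ such that

$$\mathbb E_{\mathbf x}\|\hat P(\cdot\mid\mathbf x)-P(\cdot\mid\mathbf x)\|_1\le\tau .$$

Subject to this condition, it may choose its answers using the distribution and all questions asked so far. Regression on a target in $[0,1]$ is a question with two classes. A weighted binary problem is a question with a third class for discarded examples.

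**Definition 2.1.** An *$R$-round reduction of width $N$* asks, in each of $R$ rounds, a collection of questions with at most $N$ classes in total. The questions may depend on the answers from earlier rounds. It then outputs a predictor. It may be randomized and computationally unbounded, but it accesses the distribution only through the base learner.

Decompositions are the case $R=1$. A guarantee for a reduction must hold for every distribution and every base learner of the stated accuracy.

**Theorem 2.2.** *Fix $\alpha\ge2$ and $0<\epsilon_0\le1/4$. Let $k$ be sufficiently large, $2k+1\le N\le2^k$, and $\tau=1/\ln N$. Let $R^*$ be the least $R$ such that every covering of $k$ labels has an $R$-round reduction of width $N$ whose expected risk, at accuracy $\tau$, is at most $\alpha\,\mathrm{risk}^*+\epsilon_0 n$. Then*

$$R^*=\Theta\!\left(\frac{\log k}{\log\log N}\right),$$

*with constants depending only on $\alpha$ and $\epsilon_0$.*

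## 3 BudgetBoost.LC

The algorithm in Fig. 1 weights the labels of a cover-element exponentially in their margins, as AdaBoost.LC does. It differs in two ways. The step size is large and fixed, and each cover-element has a budget that shrinks when its labels are contested by other examples. All quantities in the figure depend on $\mathbf x$, which we suppress.

> **Input:** a covering $\mathcal A$ and a number of rounds $R$.
>
> **Initialize:** $B=2\Delta^{1/R}$, $\ \mathbf f_0=0$, $\ b_0(\mathbf y,A)=1$.
>
> **For** $r=1,\dots,R$:
>
> 1. For $l\in A$, set $q_r(\mathbf y,A,l)=B^{-y^lf^l_{r-1}}\big/\sum_{j\in A}B^{-y^jf^j_{r-1}}$.
> 2. Ask the following question. Select each element $A$ of $\mathcal A(\mathbf y)$ with probability $1/n$, and then output class $(l,y^l)$ with probability $b_{r-1}(\mathbf y,A)\,q_r(\mathbf y,A,l)$. With all remaining probability, output $\perp$. Let $\hat W_l^{\pm}$ be the estimated probability of class $(l,\pm1)$.
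> 3. Set $h_r^l=\mathrm{sign}(\hat W_l^+-\hat W_l^-)$ and $\mathbf f_r=\mathbf f_{r-1}+\mathbf h_r$.
> 4. Set $a_l^{\pm}=\min(\hat W_l^+,\hat W_l^-)/\hat W_l^{\pm}$ and $b_r(\mathbf y,A)=b_{r-1}(\mathbf y,A)\big(1-\sum_{l\in A}q_r(\mathbf y,A,l)\,a_l^{y^l}\big)$.
>
> **Output:** $\mathrm{sign}(\mathbf f_R)$.

*Figure 1: BudgetBoost.LC, with the conventions $\mathrm{sign}(0)=1$ and $0/0=1$.*

The question in step 2 has $2k+1$ classes. It amounts to one weighted binary problem per label, with the estimation errors summed over labels.

**Theorem 3.1.** *For every covering, distribution and base learner of accuracy $\tau$, the output of BudgetBoost.LC satisfies*

$$\mathrm{risk}\le\frac{2\,\mathrm{risk}^*+nR\tau}{1-\exp\!\big(-R/(4\Delta^{2/R})\big)} .$$

*Proof.* Fix $\mathbf x$. Let $\mu$ give the pair $(\mathbf y,A)$ mass $\Pr(\mathbf y\mid\mathbf x)/n$ for each occurrence of $A$ in $\mathcal A(\mathbf y)$. Its total mass is at most one. Let $V(\mathbf z)$ be the set of pairs on which $\mathbf z$ errs, so that the conditional risk of $\mathbf z$ is $n\,\mu(V(\mathbf z))$. Let $\mathbf z^*$ minimize it, and let $\tau_r$ be the $\ell_1$ error at $\mathbf x$ in round $r$.

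We first bound the total budget spent. In round $r$, let $W_l^\pm$ be the true class probabilities and put $F_l^\pm=a_l^\pm W_l^\pm$. The budget spent in this round is $\sum_l(F_l^++F_l^-)$. Since $a_l^+\hat W_l^+=a_l^-\hat W_l^-$ and $0\le a_l^\pm\le1$, we have $\sum_l|F_l^+-F_l^-|\le\tau_r$. Hence

$$\sum_l(F_l^++F_l^-)\le2\sum_lF_l^{-z^{*l}}+\tau_r .$$

The amount $F_l^{-z^{*l}}$ is spent only by pairs in $V(\mathbf z^*)$, and each pair spends at most one unit over all rounds. Therefore

$$\int(1-b_R)\,d\mu\le2\mu(V(\mathbf z^*))+\sum_r\tau_r . \tag{2}$$

Next, consider a pair $(\mathbf y,A)$ on which the output errs. Let

$$\Phi_r=\sum_{l\in A}B^{-y^lf_r^l},\qquad e_r=\sum_{l\in A}q_r(\mathbf y,A,l)\,[\![h_r^l\ne y^l]\!],$$

and let $\bar e$ be the mean of $e_1,\dots,e_R$. We have $\Phi_0\le\Delta$, $\Phi_R\ge1$ and $\Phi_r/\Phi_{r-1}\le1/B+Be_r$. The inequality of arithmetic and geometric means gives

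$$2/B=\Delta^{-1/R}\le(\Phi_R/\Phi_0)^{1/R}\le1/B+B\bar e ,$$

so $\bar e\ge B^{-2}$. Whenever $h_r^l\ne y^l$ we have $a_l^{y^l}=1$. Thus $b_r\le(1-e_r)b_{r-1}$, and $b_R\le\exp(-R/B^2)$.

The left side of Eq. (2) is consequently at least $(1-e^{-R/B^2})\,\mu(V(\mathrm{sign}\,\mathbf f_R))$. Multiplying by $n$ and averaging over $\mathbf x$ completes the proof. □

For $R=\lceil3\ln k/\ln\ln k\rceil$ we have $\Delta^{2/R}\le(\ln k)^{2/3}$, so the denominator tends to one. If also $\tau\le1/\ln k$, the risk is at most $2\,\mathrm{risk}^*+o(n)$.

Wider questions allow fewer rounds. The next reduction uses tuples of labels to minimize a shifted version of the covering loss of [2] over a large box in each round. Its convergence argument is the usual one for box-constrained steps (see [6]).

**Theorem 3.2.** *Let $0<\epsilon\le1/2$ and let $2\le m\le k$ be an integer. Every covering has a reduction of width $(2k+1)^m+1$ with $R=\lceil16\ln(1+k)\ln(1/\epsilon)/(\epsilon\ln m)\rceil$ rounds such that, at accuracy $\tau$,*

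$$\mathrm{risk}\le2\,\mathrm{risk}^*+n\Big(3\epsilon+4\tau+\frac{32}{m^{1/4}\ln m}\Big).$$

*Proof.* Fix $\mathbf x$ and keep the notation of the previous proof. Put $D=\ln(1+k)/\epsilon$ and $\rho=(\ln m)/8$. On $[-D,D]^k$ define the nonnegative convex function

$$L(\mathbf f)=\int\ln\Big(1+\sum_{l\in A}e^{D-y^lf^l}\Big)\,d\mu .$$

Bounding the integrand directly gives

$$\mu(V(\mathrm{sign}\,\mathbf f))\le\frac{L(\mathbf f)}D,\qquad L(D\mathbf z^*)\le\epsilon D+2D\mu(V(\mathbf z^*)),\qquad L(0)\le2D. \tag{3}$$

At the current $\mathbf f$, let $q$ be the distribution on $A\cup\{0\}$ with weights proportional to $e^{D-y^lf^l}$ for $l\in A$ and to $1$ for $l=0$. With the convention $y^0=v^0=0$,

$$L(\mathbf f+\mathbf v)-L(\mathbf f)=\int\ln\mathbb E_{l\sim q}\,e^{-y^lv^l}\,d\mu . \tag{4}$$

The question selects $A$ as in Fig. 1, draws $l_1,\dots,l_m$ independently from $q$, and outputs $(l_i,y^{l_i})_{i\le m}$. It outputs $\perp$ if no element is selected. Let $G_{\mathbf v}$ equal $\ln\big(\frac1m\sum_ie^{-y^{l_i}v^{l_i}}\big)$ on a tuple and zero on $\perp$.

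Suppose that $\|\mathbf v\|_\infty\le\rho$. The average inside the logarithm has standard deviation at most $e^\rho/\sqrt m$, and the logarithm is $e^\rho$-Lipschitz on $[e^{-\rho},e^\rho]$. So $\mathbb E\,G_{\mathbf v}$ is within $e^{2\rho}/\sqrt m=m^{-1/4}$ of Eq. (4). Since $|G_{\mathbf v}|\le\rho$, the answer in round $r$ estimates Eq. (4) within $m^{-1/4}+\rho\tau_r$, simultaneously for all such $\mathbf v$.

Start at $\mathbf f_0=0$. In each round, take the step that minimizes this estimate subject to $\|\mathbf v\|_\infty\le\rho$ and $\mathbf f+\mathbf v\in[-D,D]^k$. For $\lambda=\rho/(2D)\le1$, the step $\lambda(D\mathbf z^*-\mathbf f)$ is feasible. By convexity, the gap $\Gamma_r=L(\mathbf f_r)-L(D\mathbf z^*)$ satisfies

$$\Gamma_r\le(1-\lambda)\Gamma_{r-1}+2(m^{-1/4}+\rho\tau_r).$$

Since $\lambda R\ge\ln(1/\epsilon)$, we get $\mathbb E_{\mathbf x}\Gamma_R\le2\epsilon D+4D(m^{-1/4}/\rho+\tau)$. Eq. (3) now gives the claim for $\mathrm{sign}(\mathbf f_R)$. □

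These results give the upper bound in Theorem 2.2. If $\ln N\le(\ln k)^3$, use BudgetBoost.LC with $R=\lceil3\ln k/\ln\ln k\rceil$. Otherwise use Theorem 3.2 with $\epsilon=\epsilon_0/4$ and $m=\lceil\sqrt{\ln N}\rceil$, for which the width is at most $N$ when $k$ is large.

## 4 Lower Bounds

Throughout this section the covering is WP, $0<\epsilon<1/2$, and

$$M=\lceil(2R+2)/\epsilon\rceil .$$

A reduction *fails* if there are a distribution with $\mathrm{risk}^*\le\epsilon k$ and a base learner of the stated accuracy for which its expected risk is at least $(1-\epsilon)k$.

**Theorem 4.1.** *Let $0<\tau\le1$, $t=\lceil2\log_2(4NM/\tau)\rceil$ and $K=\lceil16t^2/\tau\rceil$. If $k\ge M^2(2MK)^R$, then every $R$-round reduction of width $N$ fails at accuracy $\tau$.*

**Theorem 4.2.** *Let $t=\lceil2\log_2(8N^2kM)\rceil$, and suppose that*

$$k\ge M^{2^R+1}(8M^2t^2)^{2^R-1}.$$

*Then every deterministic $R$-round reduction of width $N$ fails with exact answers, and every randomized one fails at accuracy $1/N$.*

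Theorem 4.1 implies the lower bound in Theorem 2.2. Take a constant $\epsilon<1/(2\alpha+2)$. Since $n\le 2k$, failure contradicts the required guarantee. Let $R=\lfloor\ln k/(8\ln\ln N)\rfloor$. Then $M$ and $t$ are $O(\ln N)$ and $K=O(\ln^3N)$. For large $k$ and $R\ge1$ this gives $M^2(2MK)^R\le(\ln N)^{8R}\le k$. For $R=0$ the condition holds because $M$ is constant.

Both theorems are proved by padding every labeling with labels from a small secret set. A good predictor can afford to accept this whole set. One round suffices to discover it, but we arrange that this round reveals nothing about the labeling underneath. The hard distributions have a single instance $\mathbf x$, which we omit from now on.

**An auxiliary problem.** For a distribution $p$ on subsets of a finite set $U$ and a fractional prediction $\theta\in[0,1]^U$, define

$$\mathrm{cost}(\theta,p)=\mathbb E_{Y\sim p}\max_{l\in Y}(1-\theta^l)+\frac1{|U|}\sum_{l\in U}\theta^l\ \in[0,2],$$

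where an empty maximum is zero. This is a Lovász extension of the kind used in [18].

Let $\mathcal P(U,\beta)$ consist of the distributions that are supported on sets of size at most $|U|/M$ and for which some $\theta\in\{0,1\}^U$ has cost at most $\beta$. A reduction with fractional output is *$(\beta,\gamma)$-good on $U$* if its expected cost is less than $\gamma$ for every $p\in\mathcal P(U,\beta)$ and every valid base learner.

**Lemma 4.3.** *(a) No zero-round reduction is $(1/M,1)$-good on a set of size $M$.*

*(b) Suppose that an $R$-round reduction for WP does not fail, and let $|U|\le k/M$. Then there is a $\big(\frac{2R+1}M,\,1-\frac{2R}M\big)$-good reduction on $U$ with the same rounds, width and accuracy. It is deterministic if the original is.*

*Proof.* (a) The point mass on any singleton belongs to $\mathcal P(U,1/M)$. Averaged over the $M$ singletons, every $\theta$ has cost exactly one.

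(b) Let $u=|U|$ and $m=\lfloor k/u\rfloor$, so that $mu\ge(1-1/M)k$. Represent each element of $U$ by $m$ labels, and make the remaining labels always irrelevant. Every $p\in\mathcal P(U,\frac{2R+1}M)$ then has $\mathrm{risk}^*\le\epsilon k$.

Run the given reduction, and let $\theta^l$ be the fraction of the copies of $l$ in its output. By Eq. (1), the risk is at least $mu\,(\mathrm{cost}(\theta,p)-1/M)$. The expected cost is therefore less than

$$\frac1M+\frac{1-\epsilon}{1-1/M}\le1-\frac{2R}M,$$

where we used $1-\epsilon\le(1-\frac1M)(1-\frac{2R+1}M)$. □

It remains to eliminate the rounds one at a time, losing at most $2/M$ in each of $\beta$ and $\gamma$.

**Padding.** Given $U$ and an integer $K$, let $C=U\times[K]$ be a set of *cells*, and let

$$U'=C\times\{1,2\}\times\mathbb Z_M .$$

A label of $U'$ consists of a cell, a slot and a symbol. The *block* of $l\in U$ consists of the labels whose cell is in $\{l\}\times[K]$. A *transversal* is a set with exactly one label from each cell. It has size $|U'|/(2M)$.

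A *key* is a function $g:C\times\{1,2\}\to\mathbb Z_M$. Its *key labels* are the labels $(c,s,g(c,s))$, which form a $1/M$ fraction of $U'$.

A *pattern* is a matrix $w\in\{0,1\}^{U\times[K]}$. It defines a random transversal $\Lambda_g(w)$ as follows, independently for each cell $c$. The slot $s_c$ is uniform. The symbol is $g(c,s_c)$ if $w_c=0$, and is uniform if $w_c=1$.

A random pattern is *clean for $Y\subseteq U$* if its rows outside $Y$ vanish and each row in $Y$ is, marginally, a uniformly random unit vector. A randomized map $T$ from subsets of $U$ to transversals is *$\delta$-faithful for $g$* if each $T(Y)$ is within total variation distance $\delta$ of $\Lambda_g(w)$ for some random $w$ that is clean for $Y$. We write $Tp$ for the law of $T(Y)$ when $Y\sim p$.

**Lemma 4.4 (round elimination).** *Consider an $r$-round reduction that is $(\beta+2/M,\gamma)$-good on $U'$. Let $g$ be a random key, independent of its coins, and let $T_g$ be $\delta$-faithful for $g$, where $\delta\le1/M$. Suppose that first-round answers can be computed from $g$ and the questions alone so that, for every $p$, they are valid for $T_gp$ with probability at least $1-\delta'$.*

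*Then there is an $(r-1)$-round reduction, of the same width and accuracy, that is $(\beta,\gamma+\delta+2\delta')$-good on $U$. It is deterministic if the original is deterministic and $g$ is fixed.*

*Proof.* Let $p\in\mathcal P(U,\beta)$, as witnessed by a set $Z$. Let $Z'$ contain the key labels and the blocks of all $l\in Z$. If $Y\subseteq Z$ and $w$ is clean for $Y$, then $\Lambda_g(w)\subseteq Z'$. So $Z'$ has cost at most $\beta+1/M+\delta$ under $T_gp$, and $T_gp\in\mathcal P(U',\beta+2/M)$.

Given $\theta\in[0,1]^{U'}$, let $\bar\theta^l$ be its mean over the block of $l$. If $l\in Y$ and $w$ is clean for $Y$, the label produced by the nonzero cell of row $l$ is uniform in that block. The expected maximum of $1-\theta$ over $\Lambda_g(w)$ is therefore at least $\max_{l\in Y}(1-\bar\theta^l)$. Since $\theta$ and $\bar\theta$ have the same mean,

$$\mathrm{cost}(\bar\theta,p)\le\mathrm{cost}(\theta,T_gp)+\delta . \tag{5}$$

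The new reduction draws $g$ and runs the old one, supplying the first-round answers itself. It composes every later question with $T_g$ and passes it to its own base learner, whose answer is then valid for $T_gp$. When the old reduction outputs $\theta$, the new one outputs $\bar\theta$.

For fixed $p$ and $g$, compare this run with one in which any invalid first-round answers are replaced by exact ones. The latter run uses a valid base learner for $T_gp$, so its expected cost is less than $\gamma$. The two runs differ with probability at most $\delta'$ over the key and the coins, and costs lie in $[0,2]$. Eq. (5) completes the proof. □

**Hiding the labeling.** We need two analytic facts. The first is a form of the standard duality for the approximate degree of OR [13, 4].

**Lemma 4.5.** *Let $K\ge2t^2$ and $\eta=2t^2/K$. There are distributions $\nu_0,\nu_1$ on $\{0,1\}^K$ under which every polynomial of degree at most $t$ has the same expectation, and such that, in total variation, $\nu_0$ is within $\eta$ of the zero vector and $\nu_1$ is within $\eta$ of a uniformly random unit vector.*

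*Proof.* Let $P$ be a univariate polynomial of degree at most $t$ with $|P|\le1$ on $\{0,\dots,K\}$, and let $H=\max_{[0,K]}|P|$. Markov's inequality for polynomials gives $|P'|\le2t^2H/K$ on $[0,K]$. Every point is within $1/2$ of an integer, so $H\le1+t^2H/K$ and hence $H\le2$. It follows that $|P(1)-P(0)|\le2\eta$.

By the Hahn–Banach theorem, there is a signed measure $\lambda$ on $\{0,\dots,K\}$ with $\|\lambda\|_1\le2\eta$ such that $P(1)-P(0)=\int P\,d\lambda$ for all $P$ of degree at most $t$. Taking $P=1$ shows that its positive and negative parts $\lambda^\pm$ have a common mass $h\le\eta$. Writing $\delta_j$ for a point mass, the distributions $(\delta_0+\lambda^+)/(1+h)$ and $(\delta_1+\lambda^-)/(1+h)$ have the same first $t$ moments.

To obtain $\nu_0$ and $\nu_1$, draw a weight from the respective distribution and then a uniform binary vector of that weight. The conditional expectation of a monomial of degree at most $t$ is a polynomial of degree at most $t$ in the weight, which proves the claim. □

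The second fact is a version of the pattern matrix bound [16]. It says that a question chosen without the key sees essentially only low-degree properties of the pattern. For a signed measure $\psi$ on patterns and a function $\phi$ on transversals, write

$$\langle\psi,\phi\rangle_g=\sum_w\psi(w)\,\mathbb E\,\phi(\Lambda_g(w)).$$

**Lemma 4.6.** *If $|\phi|\le1$ and $\psi$ annihilates all polynomials of degree at most $d$, then for a uniform key, $\mathbb E_g|\langle\psi,\phi\rangle_g|\le2^{-d/2}\|\psi\|_1$.*

*Proof.* Describe a transversal by its slots $s\in\{1,2\}^C$ and symbols $\sigma\in\mathbb Z_M^C$. With $\omega=e^{2\pi i/M}$, expand $\phi(s,\sigma)=\sum_{\chi\in\mathbb Z_M^C}\hat\phi(s,\chi)\,\omega^{\langle\chi,\sigma\rangle}$. Let $S$ denote the support of $\chi$. For $s'\in\{1,2\}^S$, let $a(\chi,s')$ be the mean of $\hat\phi(s,\chi)$ over those $s$ that agree with $s'$ on $S$.

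A nontrivial character of a uniform symbol has mean zero, so

$$\mathbb E\,\phi(\Lambda_g(w))=\sum_\chi\Big(\prod_{c\in S}(1-w_c)\Big)\,2^{-|S|}\sum_{s'}a(\chi,s')\,\omega^{\sum_{c\in S}\chi_c\,g(c,s'_c)} .$$

The terms with $|S|\le d$ are annihilated by $\psi$. Let $H_g(w)$ be the sum of the others. Distinct pairs $(\chi,s')$ give distinct characters of $g$. By orthogonality, Jensen's inequality and Parseval's identity,

$$\mathbb E_g|H_g(w)|^2\le\sum_{\chi:|S|>d}4^{-|S|}\sum_{s'}|a(\chi,s')|^2\le2^{-d}\sum_\chi\mathbb E_s|\hat\phi(s,\chi)|^2\le2^{-d}.$$

Summing $|\psi(w)|\,\mathbb E_g|H_g(w)|$ over $w$ proves the lemma. □

Below, the *class functions* of a round are the at most $N$ functions giving the probability that a question maps a transversal to a given class.

*Proof of Theorem 4.1.* For $v\in\{0,1\}^K$, let $Y\otimes v$ be the pattern whose rows in $Y$ equal $v$ and whose other rows vanish. Take a uniform key $g$, and let $T_g(Y)=\Lambda_g(Y\otimes v)$ for a uniformly random unit vector $v$. This map is $0$-faithful. Answer the first-round questions with their exact class distributions under $\Lambda_g(0)$.

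To check these answers, fix $p$ and the questions. Let $\pi_j$ be the law of $Y\otimes v$ for independent $Y\sim p$ and $v\sim\nu_j$, and put $\psi=\pi_1-\pi_0$. Then $\|\psi\|_1\le2$, and $\psi$ annihilates polynomials of degree at most $t$. In $\ell_1$ distance, $\pi_1$ is within $2\eta$ of the pattern distribution used by $T_gp$, and $\pi_0$ is within $2\eta$ of the zero pattern. The $\ell_1$ error of each answer is therefore at most

$$4\eta+\sum_\phi|\langle\psi,\phi\rangle_g| ,$$

where the sum is over all class functions of the round.

We have $4\eta=8t^2/K\le\tau/2$. By Lemma 4.6, the sum has mean at most $2N2^{-t/2}\le\tau/(2M)$. All answers are thus valid with probability at least $1-1/M$.

Lemma 4.4 applies with $\delta=0$ and $\delta'=1/M$, and $|U'|=2MK|U|$. Suppose that some $R$-round reduction does not fail. Apply Lemma 4.3(b) on a set of size $M(2MK)^R$, and then eliminate all $R$ rounds. The result is a zero-round reduction that is $(1/M,1)$-good on $M$ labels, contradicting Lemma 4.3(a). □

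The base learner's error absorbed the term $4\eta$ in this proof. To handle more accurate answers we put the correcting mass into the distribution itself. This roughly squares the number of labels in each round.

*Proof of Theorem 4.2.* Let $u=|U|\le k$ and $K=4Mut^2$, so that $\eta=1/(2Mu)$. Let $\pi_Y$ be the pattern distribution with independent rows, drawn from $\nu_1$ inside $Y$ and from $\nu_0$ outside it. Put $T_g(Y)=\Lambda_g(w)$ for $w\sim\pi_Y$. Since $u\eta=1/(2M)$, this map is $1/(2M)$-faithful.

We first obtain a bound that is uniform in $Y$. Expanding the product gives

$$\pi_Y-\pi_\emptyset=\sum_{\emptyset\ne S\subseteq Y}\psi_S,\qquad\psi_S=(\nu_1-\nu_0)^{\otimes S}\otimes\nu_0^{\otimes(U\setminus S)} .$$

A monomial of degree at most $t|S|$ has degree at most $t$ in some row of $S$, so $\psi_S$ annihilates it. Also $\|\psi_S\|_1\le2^{|S|}$. For every $|\phi|\le1$, Lemma 4.6 yields

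$$\mathbb E_g\max_Y|\langle\pi_Y-\pi_\emptyset,\phi\rangle_g|\le\sum_{j\ge1}\big(2u\,2^{-t/2}\big)^j\le4u\,2^{-t/2}\le\frac1{2N^2M}. \tag{6}$$

*Randomized reductions.* Take a uniform key and answer the first round according to $T_g(\emptyset)$. By Eq. (6), the total error over all classes exceeds $1/N$ with probability at most $1/(2M)$. Lemma 4.4 applies with $\delta=\delta'=1/(2M)$.

*Deterministic reductions.* Here the first-round questions are fixed, and we modify $T_g$ so that their exact answers do not depend on $Y$. Let $\mathcal V$ be the span of their class functions on transversals. It contains the constant function, since the class functions of any question sum to one. Its dimension $d$ is at most $N$.

Take any basis of $\mathcal V$, and choose transversals $X_1,\dots,X_d$ that maximize the absolute determinant of its evaluation matrix. By Cramer's rule, the basis $\phi_1,\dots,\phi_d$ defined by $\phi_i(X_j)=[\![i=j]\!]$ satisfies $|\phi_i|\le1$. This is the usual construction of an Auerbach basis.

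Put $e_i(Y)=\langle\pi_Y-\pi_\emptyset,\phi_i\rangle_g$ and $\bar e_i=\max_Y|e_i(Y)|$. By Eq. (6), we can fix a key with $\sum_i\bar e_i\le1/(2M)$. Add to the law of $T_g(Y)$ the nonnegative mass $\bar e_i-e_i(Y)$ at each $X_i$. The integral of $\phi_i$ under the resulting measure is

$$\langle\pi_\emptyset,\phi_i\rangle_g+\bar e_i ,$$

which does not depend on $Y$. The same holds for every function in $\mathcal V$, including the constant. Taking $Y=\emptyset$ shows that the common total mass is $1+\sum_i\bar e_i$.

After normalization we obtain a $1/M$-faithful map under which the exact first-round answers are the same for all $p$. Lemma 4.4 applies with this fixed key, $\delta=1/M$ and $\delta'=0$, and it preserves determinism.

In both cases a round is eliminated at a loss of at most $2/M$, and $|U'|=8M^2t^2|U|^2$. Starting from $M$ labels, $R$ paddings give $M^{2^R}(8M^2t^2)^{2^R-1}\le k/M$ labels. Lemma 4.3 gives a contradiction as before. □

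**Consequences.** The hypothesis of Theorem 4.2 holds whenever $k\ge(8M^3t^2)^{2^R}$. For deterministic reductions with exact answers, the theorem gives the following.

- For each fixed $R$ there is a $c>0$ such that, for large $k$, width $\exp(k^c)$ leaves a worst-case ratio of at least $k^c$ to the Bayes risk. BudgetBoost.LC with exact answers attains ratio $2+o(1)$ at width $2k+1$ in $O(\log k/\log\log k)$ rounds.
- At width $\exp((\log k)^{O(1)})$, a constant ratio requires $(1-o(1))\log_2\log k$ rounds.
- For $R=1$ the hypothesis reads $k\ge8M^5t^2$. A decomposition with a constant ratio therefore has $2^{\Omega(\sqrt k)}$ classes.

These bounds apply to black-box reductions in the sense of Definition 2.1. They do not restrict learners that use the sample in other ways, for instance by feeding true labels to the base learner as features. Within this model, they confirm the premise of [2] that some coverings cannot be handled by any decomposition of reasonable size. At accuracy $1/\ln N$, the number of rounds is determined up to a constant factor. For deterministic reductions of polynomial width with exact answers, we leave a gap between $\Omega(\log\log k)$ and $O(\log k/\log\log k)$.
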